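# Sharp bounds on the number of formations in monotone design on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone barrier couplings drive agents on the circle to one of finitely many phase-locked formations. Here we determine how far the number of formations can be changed by choosing which edges attract and which repel. We consider a connected simple graph on $N$ agents, with each edge of the same type in both directions. The number is never below that of the all-repulsive network, and it exceeds that value by a factor of at most $F_{N-1}/(N-1)!\sim\frac12(\ln 2)^{-N}$, where $F_n$ is the $n$th ordered Bell number. We characterize equality in both bounds. If the intrinsic frequencies are not all equal, the lower bound can be attained while realizing any target in which no two neighbors are at separation $0$ or $\pi$.

## I. INTRODUCTION

Networks of agents on the circle commonly have several stable collective motions. See [1], [2] for overviews. This multistability is an obstacle when one formation is wanted, and a resource in pattern generation [3] and associative memory [4]. Building on [5], Mostajeran, Lee, Van Goffrier and Sepulchre [6] realize a target formation by assigning an attractive or a repulsive monotone barrier coupling to each edge. The barriers cut the torus into invariant regions, each with its own formation. For purely repulsive networks, [6] counts one region on a tree, $N-1$ on a ring and $(N-1)!$ on the complete graph. The attractive case is left open there, and the mixed networks produced by the design procedure are not counted. We therefore ask: on a given graph, how much can the choice of edge types lower or raise the number of formations?

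The regions themselves are well-studied objects. For repulsive networks they correspond to acyclic orientations with a prescribed unique source, and their number is the Tutte evaluation $T_{\mathcal G}(1,0)$ [7]–[9]. For attractive networks they are the nonempty winding cells used in [10] to bound the number of solutions of flow networks; see also [11]. In general, the theory of toric arrangements [12] gives their number as the absolute value of the linear coefficient of Zaslavsky's zero-free chromatic polynomial of a signed graph [13]. Related extremal questions on acyclic orientations are posed in [14]. To our knowledge, no sharp bound on the ratio of the signed count to the unsigned count has been given.

In this paper, we prove that on every connected simple graph the number $R$ of formations satisfies
$$
T_{\mathcal G}(1,0)\;\le\;R\;\le\;\frac{F_{N-1}}{(N-1)!}\,T_{\mathcal G}(1,0),
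$$
provided both directions of each edge have the same type. The upper bound is the main result. It implies that the most multistable network of $N$ agents in this class is the attractive all-to-all network, with $F_{N-1}$ formations. Section II reviews the model. Section III counts regions through orientations and proves the lower bound. Section IV proves the upper bound. Section V attains the lower bound for a prescribed target and gives an example.

## II. Monotonicity, barriers, and formations

### A. Attractive and repulsive couplings

Throughout, $\mathcal G=(\mathcal N,\mathcal E)$ is a connected simple undirected graph with $N$ vertices and $M$ edges. The agents evolve by
$$
\dot\theta_i=\omega_i+\sum_{j:\{i,j\}\in\mathcal E}f_{ij}(\theta_j-\theta_i).\tag{1}
$$
Each edge has a barrier position $b_{ij}=b_{ji}\in\{0,\pi\}$. It is *repulsive* if $b_{ij}=0$ and *attractive* if $b_{ij}=\pi$. Each $f_{ij}$ is $2\pi$-periodic, is $C^1$ with positive derivative on $(b_{ij},b_{ij}+2\pi)$, and maps that interval onto $\mathbb R$. The functions $f_{ij}$ and $f_{ji}$ may differ. The prototypes are $\tan(\alpha/2)$ for attraction and $-\cot(\alpha/2)$ for repulsion.

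A *region* is a connected component of
$$
\{\theta\in\mathbb T^N:\ \theta_j-\theta_i\ne b_{ij}\ \text{ for all }\{i,j\}\in\mathcal E\}.
$$
Let $R(\mathcal G,b)$ be the number of regions. We write $R_0(\mathcal G)$ when all edges are repulsive and $R_\pi(\mathcal G)$ when all are attractive.

The substitution $\theta_i\mapsto\theta_i+\pi$ changes the type of every edge at $i$ and preserves $R$. This operation is called *switching*. We call $b$ *balanced* if every cycle contains an even number of attractive edges. This holds exactly when $b$ can be switched to the all-repulsive assignment, as one sees by first making a spanning tree repulsive.

### B. Forward invariance and phase-locking

A *formation* is a circle $\theta^*+\mathbb R\mathbf 1$ in a region on which the vector field of (1) is a multiple of $\mathbf 1=(1,\dots,1)$. The following fact is from [5], [6]. We include a short proof for mixed edge types.

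**Proposition 1.** *Each region is forward invariant and contains exactly one formation, which attracts every trajectory in the region.*

*Proof.* Lift the region to a convex cell $P\subset\mathbb R^N$ given by inequalities $\ell_{ij}<\theta_j-\theta_i<\ell_{ij}+2\pi$. This cell is bounded modulo $\mathbf 1$. The velocity $z=\dot\theta$ solves a linear consensus system
$$
\dot z_i=\sum_j a_{ij}(t)(z_j-z_i)\tag{2}
$$
with positive weights on the edges. It is therefore bounded while the trajectory stays in $P$.

Suppose that the trajectory accumulates, modulo $\mathbf 1$, at a boundary point $p$. Call an edge *tight* if it is at its barrier at $p$. Fix $q\in P$, and among the endpoints of tight edges choose $i$ minimizing $q_i-p_i$. Every tight edge at $i$ has $q_j-q_i\ge p_j-p_i$, so $p_j-p_i$ is the lower end of its interval. All singular terms in $\dot\theta_i$ then tend to $-\infty$, a contradiction.

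Each trajectory thus stays in a compact convex subset of $P/\mathbb R\mathbf 1$. Both its velocity and its difference from any other trajectory in $P$ solve systems (2) with edge weights in a compact subinterval of $(0,\infty)$. For such systems on a connected graph, $\max_i z_i-\min_i z_i$ decays exponentially [15]. Hence the phase differences converge to those of a formation, and the limit is the same for all trajectories in $P$. ∎

## III. Counting formations on the circle

### A. Regions and orientations

An orientation of a graph is *rooted at $r$* if it is acyclic and $r$ is its only source. Every vertex is then reachable from $r$.

For a nonempty set $U$, let $\mathcal S(U)$ be the set of maps $s:U\to\{0,\pi\}$, with $s$ and $s+\pi$ identified. For $s\in\mathcal S(\mathcal N)$, let $\mathcal G_s$ be the spanning subgraph whose edges satisfy $s_j-s_i=b_{ij}$ modulo $2\pi$. The next statement is a bijective form, for our arrangements, of the counts in [7], [12].

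**Proposition 2.** *Fix a vertex $r$. The regions are in bijection with the pairs consisting of $s\in\mathcal S(\mathcal N)$ and an orientation of $\mathcal G_s$ rooted at $r$.*

*Proof.* Set $\theta_r=0$. Regions then correspond to bounded convex cells in $\mathbb R^{N-1}$, up to translation by $2\pi\mathbb Z^{N-1}$. The closure of a cell is compact and closed under componentwise minima, so it has a least point $p$. Near $p$, the cell coincides with
$$
p+\{x:\ x_r=0,\ \ x_i<x_j\text{ whenever }i\to j\}\tag{3}
$$
for a unique acyclic orientation of the spanning subgraph of tight edges.

If some $v\neq r$ were a source, we could decrease $p_v$ and remain in the closure. The orientation is therefore rooted at $r$. In particular, the tight edges connect all vertices, so every coordinate of $p$ is a multiple of $\pi$. A unique translate of the cell has $p=s\in\{0,\pi\}^{\mathcal N}$ with $s_r=0$, and its graph of tight edges is $\mathcal G_s$.

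Conversely, an orientation of $\mathcal G_s$ rooted at $r$ selects a cell at $p=s$ through (3). Every vertex is reachable from $r$, so the cone in (3) lies in the nonnegative orthant. By convexity, $s$ is the least point of the closure of that cell. ∎

When $b=0$, only the constant $s$ makes $\mathcal G_s$ connected. Thus $R_0(H)$ counts the orientations of a connected graph $H$ rooted at any prescribed vertex. We put $R_0(H)=0$ for disconnected $H$, which preserves this interpretation. Proposition 2 now reads
$$
R(\mathcal G,b)=\sum_{s\in\mathcal S(\mathcal N)}R_0(\mathcal G_s).\tag{4}
$$

For a nonempty $U\subseteq\mathcal N$, let $R(U)$ and $R_0(U)$ denote the counts for the induced network. Both are taken to be zero if that network is disconnected, so that (4) remains valid for it.

We use a splitting familiar from the theory of heaps [16]. Partition the vertices of a graph $H$ into sets $C\ni r$ and $B\ni v$.

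> **(S)** The number of orientations rooted at $r$ in which $B$ is the set reachable from $v$ is $R_0(H[C])\,R_0(H[B])$ if $v$ has a neighbor in $C$, and zero otherwise.

Indeed, such an orientation directs all crossing edges from $C$ to $B$, and its restrictions are rooted at $r$ and at $v$. Conversely, any two such restrictions combine into an acyclic orientation whose only possible source besides $r$ is $v$.

**Lemma 1.** *Let $r\ne v$, and let $d(r,B)$ be the number of neighbors of $r$ in $B$. With sums over all partitions $\mathcal N=C\sqcup B$ such that $r\in C$ and $v\in B$,*
$$
R_0(\mathcal G)=\sum\min\{1,d(r,B)\}\,R_0(C)R_0(B),\tag{5}
$$
$$
R(\mathcal G,b)\ge\sum\min\{1,d(r,B)\}\,R(C)R(B),\tag{6}
$$
$$
R(\mathcal G,b)\le\sum\min\{2,d(r,B)\}\,R(C)R(B).\tag{7}
$$

*Proof.* Identity (5) is (S) with the roles of $(r,C)$ and $(v,B)$ exchanged, and it holds for every graph. Apply it to each $\mathcal G_s$ in (4). A pair of restrictions in $\mathcal S(C)\times\mathcal S(B)$ comes from exactly two elements $s\in\mathcal S(\mathcal N)$. Each edge from $r$ to $B$ belongs to $\mathcal G_s$ for exactly one of the two. The number of these two elements for which $r$ has a $\mathcal G_s$-neighbor in $B$ therefore lies between $\min\{1,d(r,B)\}$ and $\min\{2,d(r,B)\}$. ∎

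### B. Repulsive coupling gives the fewest formations

**Theorem 1.** *For every assignment $b$, we have $R(\mathcal G,b)\ge R_0(\mathcal G)$, with equality if and only if $b$ is balanced.*

*Proof.* The inequality follows from (5) and (6) by induction on $N$. Switching gives equality for balanced $b$.

Suppose that $b$ is unbalanced, and let $Q$ be a shortest cycle with an odd number of attractive edges. It has no chord. If $Q$ contains every vertex, then $\mathcal G$ is a ring and the connected graphs $\mathcal G_s$ are its $N$ spanning paths. Hence $R(\mathcal G,b)=N>N-1=R_0(\mathcal G)$.

Otherwise, let $v$ be a vertex at maximal distance from $Q$ and let $r$ be a neighbor of $v$. The network without $v$ is connected and unbalanced. By induction, the term $B=\{v\}$ in (6) strictly exceeds the corresponding term in (5). ∎

### C. Attractive all-to-all coupling

The ordered Bell numbers $F_n=1,1,3,13,75,541,4683,\dots$, for $n\ge0$, count rankings of $n$ objects with ties allowed. Put $c_N=F_{N-1}/(N-1)!$, so that
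$$
\Phi(x):=\sum_{N\ge1}c_Nx^{N-1}=\frac1{2-e^x}.
$$
The identity $\Phi'=2\Phi^2-\Phi$ gives, for $N\ge2$,
$$
(N-1)c_N=2\sum_{k=1}^{N-1}c_kc_{N-k}-c_{N-1}.\tag{8}
$$

The following value can also be extracted from the chromatic polynomials of all-negative signed graphs [13].

**Proposition 3.** $R_\pi(K_N)=F_{N-1}$.

*Proof.* The case $N=1$ is clear. For $N\ge2$, the graph $\mathcal G_s$ is complete bipartite between the two classes of $s$. If $|B|\ge2$ and $\mathcal G_s[B]$ is connected, then $s$ takes both values on $B$, so $r$ has a $\mathcal G_s$-neighbor in $B$. Thus (7) is an equality. By induction and (8),
$$
\begin{aligned}
R_\pi(K_N)&=\sum_{m=1}^{N-1}\binom{N-2}{m-1}\min\{2,m\}F_{m-1}F_{N-m-1}\\
&=(N-2)!\sum_{m=1}^{N-1}\min\{2,m\}\,c_mc_{N-m}=(N-1)!\,c_N.\qquad∎
\end{aligned}
$$

## IV. Bounding the number of formations on any graph

Proposition 3 shows that edge types can multiply the repulsive count by $c_N$. We now show that no graph allows a larger factor.

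**Theorem 2.** *For every connected simple graph $\mathcal G$ on $N$ vertices and every assignment $b$,*
$$
R(\mathcal G,b)\le c_N\,R_0(\mathcal G).
$$
*Equality holds if and only if $\mathcal G$ is complete and $b$ can be switched to the all-attractive assignment.*

The proof is an induction in which (7) is averaged over all edges. On the complete graph this induction has no slack. On other graphs we identify a gain, measured by a probability $\delta$, and show that it outweighs every loss. Lemma 2 controls the losses in terms of $\delta$, and Lemma 3 bounds their coefficients. Both lemmas assume $N\ge3$.

### A. Random rooted orientations

Let $\Omega$ be the set of acyclic orientations of $\mathcal G$ with exactly one source, which may be any vertex. Choose $O\in\Omega$ uniformly at random and let $r$ be its source. For each neighbor $v$ of $r$, let $B_v$ be the set reachable from $v$, including $v$, and put $k_v=N-|B_v|$.

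For $1\le k\le N-1$, let $Y_k$ be the number of neighbors $v$ of $r$ with $k_v=k$, and let $y_k=\mathbb E\,Y_k$. By (S),
$$
|\Omega|\,y_k=\sum_{|C|=k}e(C,\mathcal N\setminus C)\,R_0(C)\,R_0(\mathcal N\setminus C),
$$
where $e$ counts crossing edges. Consequently,
$$
y_k=y_{N-k}.\tag{9}
$$
The variable $Y_{N-1}$ counts the sinks adjacent to the source. Define
$$
\delta=\mathbb P(Y_{N-1}=0).
$$

**Lemma 2.** *We have $y_1\le1$. For $2\le k\le N-1$ and $\beta_k=7\cdot2^{k-2}-3$,*
$$
-\beta_k\delta\le y_k-1\le(k-1)\beta_k\delta .
$$
*If $\delta=0$, then $\mathcal G$ is complete.*

*Proof.* Put $v_0=r$. If $v_0,\dots,v_{i-1}$ are defined and deleting them from $O$ leaves exactly one source, call that source $v_i$. It is adjacent to $v_{i-1}$, since it was not a source before $v_{i-1}$ was deleted. Let $\Omega_k$ be the set of orientations for which $v_0,\dots,v_k$ are defined and pairwise adjacent, and put $\varepsilon_k=\mathbb P(O\notin\Omega_k)$.

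*Step 1: reduction to $\varepsilon_k$.* On $\Omega_k$, we have $k_{v_i}=i$ for $1\le i\le k$, while every other neighbor $v$ of $r$ has $k_v>k$. Hence $Y_k=1$ there.

In general $Y_k\le k$. Indeed, of two distinct vertices with reachable sets of equal size, neither is reachable from the other. So if $k_v=k$, the $k$ vertices outside $B_v$ include $r$ and all other vertices counted by $Y_k$. It follows that
$$
-\varepsilon_k\le y_k-1\le(k-1)\varepsilon_k.
$$
Moreover, $\Omega_{N-1}$ is empty unless $\mathcal G$ is complete. It now suffices to prove $\varepsilon_k\le\beta_k\delta$ for $2\le k\le N-1$.

The variable $Y_1$ is the indicator of $\Omega_1$. By (9), $\mathbb E\,Y_{N-1}=y_1=1-\varepsilon_1$. Therefore
$$
\mathbb E\max\{Y_{N-1}-1,0\}=\delta-\varepsilon_1,\tag{10}
$$
and in particular $\varepsilon_1\le\delta$.

*Step 2: turning the source into a sink.* For $O\in\Omega_1$, let $\rho O$ be obtained by reversing all edges at $v_0$. This is the source-to-sink move of [17], also used in [6], [9]. The orientation $\rho O$ is rooted at $v_1$, and $v_0$ is a sink adjacent to that root. Hence any $O'\in\Omega$ has at most $Y_{N-1}(O')$ preimages under $\rho$.

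Fix $1\le k\le N-2$ and let $\mathcal A=\{O\in\Omega_1:\rho O\notin\Omega_k\}$. By (10),
$$
\mathbb P(\mathcal A)\le\varepsilon_k+\delta-\varepsilon_1.\tag{11}
$$

We claim that for $O\in\Omega_1\setminus\mathcal A$, the vertices $v_1,\dots,v_{k+1}$ are defined and pairwise adjacent. Let $u_0,\dots,u_k$ be the sequence belonging to $\rho O$, so that $u_0=v_1$. Suppose $u_0,\dots,u_{i-1}$ equal $v_1,\dots,v_i$ for some $i\le k$. The nonempty oriented graph $O-\{v_0,\dots,v_i\}$ arises from $\rho O-\{u_0,\dots,u_{i-1}\}$ by deleting the sink $v_0$. Deleting a sink creates no new source, so its only source is $u_i$. Thus $v_{i+1}=u_i$, and the claim follows.

*Step 3: exchanging the first two vertices.* Suppose that $O\in\Omega_1\setminus\mathcal A$ but $O\notin\Omega_{k+1}$. By the claim, $v_0$ is not adjacent to some $v_j$ with $2\le j\le k+1$. Reverse the single edge $v_0\to v_1$. This exchanges the first two vertices of a topological order, and gives an orientation $O'\in\Omega$ rooted at $v_1$. There are two cases.

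- If $v_0$ is not adjacent to $v_2$, then $O'-v_1$ has exactly two sources, $v_0$ and $v_2$. Thus $O'\notin\Omega_1$, and at most two such $O$ give the same $O'$. This case has probability at most $2\varepsilon_1$.
- If $v_0$ is adjacent to $v_2$, then $k\ge2$ and the sequence of $O'$ begins $v_1,v_0,v_2,\dots,v_{k+1}$. Thus $O'\in\Omega_1$, and $O'$ determines $O$. Since $v_0,v_2,\dots,v_{k+1}$ are not pairwise adjacent, the claim forces $O'\in\mathcal A$. This case has probability at most $\mathbb P(\mathcal A)$.

Every other orientation outside $\Omega_{k+1}$ lies outside $\Omega_1$ or in $\mathcal A$. Using (11), we obtain
$$
\varepsilon_2\le3\varepsilon_1+\delta\le4\delta,
$$
and, for $2\le k\le N-2$,
$$
\varepsilon_{k+1}\le3\varepsilon_1+2\,\mathbb P(\mathcal A)\le2\varepsilon_k+3\delta.
$$
These inequalities give $\varepsilon_k\le\beta_k\delta$. ∎

### B. Estimates for ordered Bell numbers

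For $1\le k\le N-1$, put $t_k=2c_kc_{N-k}/c_N$. Then $t_k=t_{N-k}$, and (8) becomes
$$
\sum_{k=1}^{N-1}(t_k-1)=\frac{t_1}2.\tag{12}
$$
For $2\le k\le N/2$, let $\kappa_k=2|t_k-1|$ if $k<N/2$, and $\kappa_k=|t_k-1|$ if $k=N/2$.

**Lemma 3.** *We have $t_1\ge4/3$, and $t_k\ge12/13$ for all $k$. Whenever the index is at most $N/2$,*
$$
\kappa_2\le0.08,\qquad \kappa_3\le0.003,\qquad t_3<1,\qquad \kappa_k\le5\cdot9^{-k}\quad(k\ge4).
$$

*Proof.* For $N\le6$, the assertions follow from these exact values.

| $N$ | $t_k$ for $1\le k\le N/2$ |
|---|---|
| 3 | $4/3$ |
| 4 | $18/13,\ 12/13$ |
| 5 | $104/75,\ 24/25$ |
| 6 | $750/541,\ 520/541,\ 540/541$ |

For $N\ge7$, put $\gamma_m=2c_m(\ln2)^m$, so that $t_k=\gamma_k\gamma_{N-k}/\gamma_N$. The function $\Phi$ has simple poles at $\ln2+2\pi\mathrm i j$, $j\in\mathbb Z$, each with residue $-1/2$. It is bounded outside discs of fixed radius about these poles. The residue theorem applied to $\Phi(z)z^{-m}$ gives the classical expansion
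$$
\gamma_m=\sum_{j\in\mathbb Z}\left(\frac{\ln2}{\ln2+2\pi\mathrm i j}\right)^m\qquad(m\ge2).
$$
Since $\ln2/(2\pi)<1/9$ and $2\zeta(4)<2.2$,
$$
|\gamma_m-1|\le2.2\cdot9^{-m}\qquad(m\ge4).\tag{13}
$$
Directly, $\gamma_1=1.38629\ldots$, $\gamma_2=0.96090\ldots$ and $\gamma_3=0.99907\ldots$. Together with (13), these give
$$
t_1>1.38,\qquad 0.96<t_2<1,\qquad 0.9985<t_3<1.
$$
For $4\le k\le N/2$, write $\eta_m=|\gamma_m-1|$. Then
$$
|t_k-1|\le\frac{\eta_k+\eta_{N-k}+\eta_k\eta_{N-k}+\eta_N}{1-\eta_N}.
$$
By (13), this is at most $2.5\cdot9^{-k}$ if $k<N/2$, and at most $5\cdot9^{-k}$ if $k=N/2$. ∎

### C. Proof of the upper bound

*Proof of Theorem 2.* For $N\le2$ both sides equal one. Let $N\ge3$. By induction, $R(U)\le c_{|U|}R_0(U)$ for every nonempty proper subset $U$. This also holds when $U$ induces a disconnected graph, as both sides then vanish.

Insert these bounds in (7) and sum over the $2M$ ordered pairs $(r,v)$ of adjacent vertices. For such a pair, (S) shows that $R_0(C)R_0(B)$ counts the orientations rooted at $r$ with $B_v=B$. Writing $w_v=\min\{2,d(r,B_v)\}\in\{1,2\}$, we obtain
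$$
2M\,R(\mathcal G,b)\le c_N|\Omega|\;\mathbb E\sum_v\frac{w_v}2\,t_{k_v},
\qquad
2M\,R_0(\mathcal G)=|\Omega|\;\mathbb E\sum_v1,
$$
where $v$ runs over the neighbors of the source. Hence
$$
\frac{2M\big(R(\mathcal G,b)-c_NR_0(\mathcal G)\big)}{c_N|\Omega|}\le D:=\sum_{k=1}^{N-1}(t_k-1)y_k-\frac12\,\mathbb E\sum_{v:\,w_v=1}t_{k_v}.\tag{14}
$$

Each sink adjacent to the source has $w_v=1$ and $t_{k_v}=t_1$. If there is no such sink, the last neighbor of the source in a topological order still has $w_v=1$, and it contributes at least $12/13$. The expectation in (14) is therefore at least $t_1y_1+\frac{12}{13}\delta$. Using (9) and (12),
$$
D\le\Big(2-\frac32t_1\Big)(1-y_1)+\sum_{k=2}^{N-2}(t_k-1)(y_k-1)-\frac6{13}\delta.
$$
The first term is nonpositive, since $t_1\ge4/3$ and $y_1\le1$.

In the sum, pair $k$ with $N-k$ and apply Lemmas 2 and 3. For the pair with smaller index $3$, only the lower bound on $y_3$ is needed, because $t_3<1$. The sum is at most
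$$
\Big(0.08\cdot4+0.003\cdot11+\frac{35}4\sum_{k\ge4}(k-1)\big(\tfrac29\big)^k\Big)\delta\le0.45\,\delta,
$$
where the series equals $368/35721<0.0104$. Since $6/13>0.46$, we conclude that
$$
D\le-0.01\,\delta\le0.
$$
This proves the inequality.

Suppose that equality holds. Then $\delta=0$, so $\mathcal G$ is complete by Lemma 2. Every nonempty proper subset then occurs as $B$ with positive weight in the sum above, so every inductive bound is an equality. In particular, every triangle has $R=c_3\cdot2=3$. For $N=3$ this is the assumed equality itself.

A balanced triangle has $R=2$, so each triangle has an odd number of attractive edges. Switch so that all edges at one vertex are attractive. The triangles through that vertex then force every other edge to be attractive. The converse is Proposition 3. ∎

**Corollary 1.** *The largest number of formations of a connected network (1) on $N$ agents is*
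$$
F_{N-1}\sim\frac{(N-1)!}{2(\ln2)^N}.
$$
*Up to switching, it is attained only by the attractive complete graph.*

*Proof.* An orientation rooted at $r$ is determined by any of its topological orders, all of which begin with $r$. Hence $R_0(\mathcal G)\le(N-1)!$. Apply Theorem 2, Proposition 3 and (13). ∎

## V. Shaping a target with the fewest formations

Theorem 3 of [6] chooses edge types to realize a target, without controlling the number of other formations. Its argument needs the types of only a spanning tree. The remaining types can be used to reach the lower bound of Theorem 1.

**Theorem 3.** *Suppose that the $\omega_i$ are not all equal, and that $\theta_j^*-\theta_i^*\notin\{0,\pi\}$ modulo $2\pi$ on every edge. Among all systems (1) that use every edge of $\mathcal G$ and have $\theta^*+\mathbb R\mathbf 1$ as a formation, the least number of formations is $R_0(\mathcal G)$. It is attained with positive multiples of the prototype couplings.*

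*Proof.* Theorem 1 gives the lower bound. For the construction, choose $\bar\omega$ strictly between the smallest and largest $\omega_i$ and different from all of them. Fix a spanning tree. It contains an edge $\{p,q\}$ with $\omega_p<\bar\omega<\omega_q$. Put $h(p)=q$ and $h(q)=p$. For every other $i$, let $h(i)$ be the next vertex on the tree path towards this edge.

The two prototypes have opposite signs at every separation other than $0$ and $\pi$. We can therefore choose the type of $\{i,h(i)\}$ so that its prototype, evaluated at $\theta^*_{h(i)}-\theta^*_i$, has the sign of $\bar\omega-\omega_i$. Only $\{p,q\}$ receives two requirements, and they agree because the prototypes are odd.

Choose $s\in\{0,\pi\}^{\mathcal N}$ with $s_j-s_i=b_{ij}$ modulo $2\pi$ on the tree, and define $b_{ij}$ by the same formula on all other edges. This assignment is balanced, so it has $R_0(\mathcal G)$ regions.

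Let $\varphi_{ij}$ be the value of the chosen prototype at $\theta_j^*-\theta_i^*$. Give agent $i$ the gain $\epsilon$ for each neighbor other than $h(i)$, and the gain
$$
\frac{\bar\omega-\omega_i-\epsilon\sum_{j\ne h(i)}\varphi_{ij}}{\varphi_{i,h(i)}}
$$
for $h(i)$, where the sum runs over neighbors of $i$. All gains are positive for small $\epsilon>0$, and the vector field at $\theta^*$ equals $\bar\omega\mathbf 1$. ∎

### A. Example

Take the seven equally spaced agents simulated in [6], with intrinsic frequencies $-0.6,-0.4,\dots,0.6$ and $\bar\omega=0.1$, and now require all-to-all communication. On the path $1,2,\dots,7$, the construction above makes every edge attractive.

If the remaining edges are also made attractive, the same gain formula realizes the target, and the network has $F_6=4683$ formations. By Corollary 1, no connected network (1) on seven agents has more. If instead $\{i,j\}$ is attractive exactly when $j-i$ is odd, the assignment is balanced and the same target is one of $6!=720$ formations. By Theorem 3, no all-to-all design has fewer.

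## VI. Conclusion

On a connected simple graph, the choice between attractive and repulsive barrier couplings cannot reduce the number of formations below the repulsive count. It can raise that number by a factor of at most $F_{N-1}/(N-1)!$, and only the attractive complete graph and its switchings reach this factor. These results count attractors and do not compare the sizes of their basins. Two questions that we leave open are which assignment maximizes the count on a given incomplete graph, and what the sharp factor is when barriers may be placed at arbitrary phase offsets.
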